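# Gaussian Calibration of Unrestricted Predictable Wasserstein Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-sample test can train a Lipschitz critic on past pairs, score the next pair, and studentize the sum of the scores. For Wasserstein critics, a Gaussian null limit has been established for an entropy-regularized finite dictionary under a $(2+\delta)$-moment condition. We remove the dictionary, the entropy regularization and the moment condition. After an unbiased rounding of each score, the null law of the statistic does not depend on the learner. On every Polish space, this gives a Berry–Esseen bound of order $n^{-1/2}$ uniformly over all nulls, with a drift that converges to the full Wasserstein distance for all pairs of laws. We also determine when the original additive scores are Gaussian with exact Kantorovich–Rubinstein critics. For a positive density on a connected open subset of $\mathbb R^p$ with a $(2+\delta)$ moment, the limit is standard normal if and only if $p\ge2$. On the line it is asymmetric at every positive perturbation level.

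## 1 Introduction

Given two samples, one often has to decide whether a single law could have produced both. A generative model, for instance, is checked against real data, and a Wasserstein critic trained to separate the two is a natural tool for the comparison (Arjovsky et al., 2017). Such a critic finds some separation in its training data even when the laws agree. A test therefore needs a null distribution that accounts for the training.

For Borel laws $P,Q$ on a Polish metric space $(\mathcal X,d)$, let $W_1(P,Q)\in[0,\infty]$ be the infimum of $\mathbb E\,d(X,Y)$ over couplings. Under first moments, Kantorovich–Rubinstein (KR) duality reads
$$W_1(P,Q)=\sup_{\mathrm{Lip}(f)\le1}(P-Q)f.\tag{1}$$
We study tests of $H_0:P=Q$ that repeatedly solve an empirical version of (1) and evaluate the solution on new data.

Sample splitting gives Gaussian calibration for kernel witnesses (Kübler et al., 2022; Shekhar et al., 2022). Hu and Lin (2026) use it for neural Wasserstein critics, assuming a lower bound on the covariance of the fitted scores. Betting tests retrain continually and are calibrated by a supermartingale inequality (Shekhar and Ramdas, 2024). Minimax separation in $W_1$ is studied by Do Ba et al. (2011) and Lee et al. (2026), and is not pursued here.

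Gaussian limits under continual retraining are known for particular learners. Chatterjee and Ramdas (2026) treat kernel witnesses under a fourth-moment condition. Dette et al. (2026) treat nearest-neighbor scores for continuous densities and ask about general witness classes.

The closest work is Anonymous (2027), whose framework we use. Its Proposition 3.2 proves a pointwise Gaussian limit for an entropy-regularized finite dictionary under a $(2+\delta)$ moment. The limiting drift is the largest dictionary contrast, which can vanish when $P\ne Q$. For unrestricted critics, that paper assumes that the predictable variance stabilizes and leaves the verification open.

Our first contribution strengthens that proposition. We replace its additive perturbation by an unbiased rounding, which calibrates every predictable critic. With a suitable transport learner, the test is uniformly Gaussian over all nulls, has limiting drift $W_1(P,Q)$, and is consistent against every alternative. No moments are needed. With a finite dictionary, rounding also detects contrasts of order $n^{-1/2}$, whereas the regularized test has only trivial power against contiguous alternatives.

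Our second contribution concerns the unmodified statistic with unrestricted critics. In intrinsic dimension at least two, transport optimization stabilizes the variance by itself. On the line, no fixed amount of additive noise makes the limit Gaussian. Some change to the unregularized procedure is therefore necessary for a result that covers all nulls.

Section 2 defines the scores, Section 3 states the guarantees, and Section 4 discusses their limits. The appendix contains the proofs.

## 2 Additive and Rounded Critic Scores

### 2.1 Predictable critics and additive perturbations

The pairs $(X_i,Y_i)$ are i.i.d. with law $P\otimes Q$. The $\sigma$-field $\mathcal G_{i-1}$ contains the data and auxiliary randomness available before pair $i$. Write $\mathcal P_s$ for the laws with a finite $s$th moment, and $\mathcal F$ for the one-Lipschitz functions vanishing at a base point. A critic $f_i\in\mathcal F$ is *predictable* if it is $\mathcal G_{i-1}$-measurable. Put
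$$U_i=f_i(X_i)-f_i(Y_i),\qquad m_i=(P-Q)f_i .$$

The additive scores of Anonymous (2027) use fresh independent fair signs $R_i,E_i$ and fixed $\tau,\rho\ge0$:
$$\xi_i=U_i+J_i,\qquad J_i=\tau R_i\,d(X_i,Y_i)+\rho E_i.\tag{2}$$
Set $S_n=\sum_{i\le n}\xi_i$, $V_n=\sum_{i\le n}\xi_i^2$ and $T_n=S_n/\sqrt{V_n}$, with $0/0=0$. Under $P=Q=\pi\in\mathcal P_2$, the predictable variance is
$$A_n^2=n\sigma^2+2\sum_{i\le n}\operatorname{Var}_\pi f_i,\qquad \sigma^2=\tau^2\,\mathbb E\,d(X_1,Y_1)^2+\rho^2 .\tag{3}$$

For deterministic training sizes $r_i<i$ with $r_i\to\infty$, the optimization error is
$$e_i=W_1(\widehat P_{r_i},\widehat Q_{r_i})-(\widehat P_{r_i}-\widehat Q_{r_i})f_i,$$
where the hats denote empirical laws of the first $r_i$ observations. An *exact critic* has $e_i=0$. It can be chosen measurably by linear programming and McShane extension.

### 2.2 Rounding to the pair distance

Fix deterministic finite floors $\rho_i>0$ and nondecreasing caps $b_i\in[\rho_i,\infty]$. Consider predictable critics with
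$$|f_i(x)-f_i(y)|\le d(x,y)\wedge b_i.\tag{4}$$
For $b_i=\infty$ this is just the Lipschitz constraint. With fresh $\eta_i$ uniform on $[-1,1]$, define
$$D_i=\rho_i\vee\{d(X_i,Y_i)\wedge b_i\},\qquad
\xi_i^\circ=\begin{cases}D_i,&\eta_i\le U_i/D_i,\\-D_i,&\text{otherwise.}\end{cases}\tag{5}$$
Since $|U_i|\le D_i$, we have $\mathbb E(\xi_i^\circ\mid\mathcal G_{i-1},X_i,Y_i)=U_i$. Thus (5), like (2), adds centered noise to $U_i$. Define $S_n^\circ,V_n^\circ,T_n^\circ$ from these scores as above.

Unbiased rounding to two values is a standard device, used for example for bandit rewards by Agrawal and Goyal (2012). Here the Lipschitz constraint supplies an amplitude that is symmetric in the pair and does not involve the learner.

### 2.3 A transport learner for arbitrary laws

Suppose the caps are finite, and let $r=\lfloor(i-1)/2\rfloor$. For each integer $1\le\ell\le b_i$, fit an exact critic $f_{i\ell}$ for the metric $d\wedge\ell$ on the first $r$ pairs. Let $f_i$ be the candidate with the largest empirical contrast on the next $r$ pairs, taking the smallest $\ell$ in a tie. If $r=0$ or $b_i<1$, set $f_i=0$. This learner satisfies (4).

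## 3 Gaussian Calibration and Population Drift

### 3.1 Every null on every Polish space

**Theorem 3.1 (Calibration and drift without moments).**

*(i) Let $P=Q$ be any Borel law, and let $f_i$ be any predictable critics satisfying (4). Then $\xi_i^\circ=\varepsilon_iD_i$, where the $\varepsilon_i$ are i.i.d. fair signs independent of the sequence $(D_i)$. Moreover,*
$$\sup_z|\mathbb P(T_n^\circ\le z)-\Phi(z)|\le0.56\,\mathbb E\frac{\sum_{i\le n}D_i^3}{(\sum_{i\le n}D_i^2)^{3/2}}\le\frac{0.56\,b_n}{(\sum_{i\le n}\rho_i^2)^{1/2}}.\tag{6}$$

*(ii) Use the learner of Section 2.3, with $b_i\to\infty$ and $b_i^2\log i/i\to0$. For all Borel laws $P,Q$, almost surely,*
$$m_i\to W_1(P,Q),\qquad S_n^\circ/n\to W_1(P,Q).$$
*If $P\ne Q$, then $T_n^\circ\to+\infty$ almost surely.*

For $\rho_i=b_i=\log(e+i)$, both parts apply. The null law of $T_n^\circ$ is then the same for all nulls on all spaces, and (6) is $O(n^{-1/2})$. A fixed floor adds less noise and gives $O(b_n/\sqrt n)$, where $b_n$ may diverge arbitrarily slowly.

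With a fixed floor and no cap, the ratio inside the expectation in (6) is at most $1\wedge\max_{i\le n}D_i/(\rho\sqrt n)$. Hence every predictable one-Lipschitz learner is calibrated under second moments.

Because the critic need not shrink under the null, it remains sensitive to small contrasts.

**Proposition 3.2 (Root-$n$ power).** *Fix $h_1,\dots,h_K\in\mathcal F$. Let $f_1=0$, and let $f_i$ maximize the empirical contrast of all past pairs over $\{\pm h_j\}$. Take $b_i=\infty$ and $\rho_i=\rho>0$. For $P,Q\in\mathcal P_2$, put $v=\mathbb ED_1^2$ and suppose $\Delta=\max_j|(P-Q)h_j|>0$. Then, for $z\ge0$,*
$$\mathbb P(T_n^\circ\le z)\le\frac{(4\sqrt K+2+z)\sqrt v}{\Delta\sqrt n}.$$

In contrast, an additive test with $\sigma>0$ whose critic variance vanishes under the null has limiting power equal to its level along every contiguous sequence (Lemma B.5). This includes the regularized dictionary test, by equation (11) of Anonymous (2027).

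### 3.2 Additive scores in dimension at least two

Call a law $\pi$ on Euclidean $\mathbb R^p$ *$k$-regular* if there is a connected embedded $C^1$ submanifold $\mathcal M$, of dimension $k$ and without boundary, such that $\pi(\overline{\mathcal M})=1$ and $\mathrm{vol}_{\mathcal M}\ll\pi$. For $k=p$, the set $\mathcal M$ is connected and open. The density need not be bounded or continuous, and $\pi$ may have a singular part. Put
$$a_2(t)=\sqrt{t\log t},\qquad a_k(t)=t^{1-1/k}\quad(k\ge3).$$

**Theorem 3.3 (Unregularized critics).** *Let $P=Q=\pi\in\mathcal P_2(\mathbb R^p)$ be $k$-regular with $k\ge2$, and let $(\tau,\rho)\ne(0,0)$. Suppose $e_i=o_{\mathbb P}(a_k(r_i)/r_i)$. Then*
$$\mathbb E\operatorname{Var}_\pi f_i\to0,\qquad A_n^2/n\xrightarrow{\mathbb P}\sigma^2,\qquad T_n\xrightarrow{d}N(0,1).$$

The proof shows that a critic with a nonzero slope at a fixed spatial scale loses order $a_k(n)$ in the unnormalized training objective. The fluctuations of that objective are only $O(\sqrt n)$.

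For the uniform law on a cube, the tolerance amounts to a vanishing relative error. A fixed relative error does not force the critic variance to vanish. If $\widehat f$ is exact, then $(1-\eta)\widehat f+\eta x_1$ has relative error at most $2\eta$, and its variance tends to $\eta^2\operatorname{Var}_\pi x_1$.

### 3.3 Additive scores on the line

**Theorem 3.4 (An asymmetric null limit).** *Let $P=Q=\pi\in\mathcal P_{2+\delta}(\mathbb R)$, with $\delta>0$, have a density that is positive almost everywhere on an open interval and zero outside it. Use exact critics with $r_i/i\to1$. For every $(\tau,\rho)\ne(0,0)$, the statistic $T_n$ converges in law to a variable $T$ such that $T$ and $-T$ have different laws.*

This agrees with the one-dimensional simulations of Anonymous (2027), in which the predictable variance of the exact critic remains dispersed. Theorems 3.3 and 3.4 together give a dichotomy.

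**Corollary 3.5.** *Let $P=Q\in\mathcal P_{2+\delta}(\mathbb R^p)$ have a density that is positive almost everywhere on a connected open set and zero outside it. For exact critics with $r_i/i\to1$ and any $(\tau,\rho)\ne(0,0)$, we have $T_n\xrightarrow{d}N(0,1)$ if and only if $p\ge2$.*

## 4 Concluding Remarks

Rounding separates calibration from learning, so a Gaussian test can use the whole Lipschitz class under every null. Its cost is a score with second moment $\mathbb ED_i^2$, which may be much larger than that of $U_i$. Additive scores can use less noise, but their calibration depends on the geometry of the null.

Both procedures use auxiliary randomness. We do not determine the limit for exact critics with $\tau=\rho=0$ in dimension at least two. Theorem 3.3 also gives no rate of convergence.

## A Proofs for Rounded Scores

**Proof of Theorem 3.1.** *Step 1: the null law.* Put $\varepsilon_i=\xi_i^\circ/D_i$. Exchanging $X_i$ and $Y_i$ preserves $D_i$ and negates $U_i$. Hence, for bounded measurable $\psi$,
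$$\mathbb E\{\varepsilon_i\psi(D_i)\mid\mathcal G_{i-1}\}=\mathbb E\{(U_i/D_i)\psi(D_i)\mid\mathcal G_{i-1}\}=0.$$
Also, $D_i$ is independent of $\mathcal G_{i-1}$. The conditional law of $(\varepsilon_i,D_i)$ is therefore the product of a fair sign and the law of $D_i$. Induction gives the stated independence.

Now condition on the magnitudes, as in Efron (1969). For independent centered summands with total variance one, the Kolmogorov distance to $\Phi$ is at most $0.56$ times the sum of the third absolute moments (Shevtsova, 2010). This gives the first inequality in (6). The second follows from $\rho_i\le D_i\le b_n$.

*Step 2: truncated distances.* Let $W^{(\ell)}$ be the transport distance for $d\wedge\ell$. We claim that $W^{(\ell)}(P,Q)\uparrow W_1(P,Q)$. The optimal couplings for $W^{(\ell)}$ have a subsequential weak limit $\nu$, since their marginals are fixed. For every $j$, we have $\int(d\wedge j)\,d\nu\le\sup_\ell W^{(\ell)}(P,Q)$. Monotone convergence proves the claim.

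For fixed $\ell$, duality and empirical optimality give
$$0\le W^{(\ell)}(P,Q)-(P-Q)f_{i\ell}\le2\{W^{(\ell)}(\widehat P_r,P)+W^{(\ell)}(\widehat Q_r,Q)\}.$$
This is the argument of Theorem 3.4 of Anonymous (2027), applied to a bounded metric. The right side tends to zero almost surely, because empirical laws converge weakly and $W^{(\ell)}$ metrizes weak convergence (Villani, 2009, Theorem 6.9).

*Step 3: selection.* By Hoeffding's inequality, the probability that some validation contrast at time $i$ differs from its population value by more than $\epsilon$ is at most $2b_i\exp\{-r\epsilon^2/(2b_i^2)\}$. These bounds are summable. Thus $\liminf m_i\ge W^{(\ell)}(P,Q)$ almost surely for every $\ell$. Since $m_i\le W_1(P,Q)$, the drift converges as asserted.

*Step 4: consistency.* Azuma's inequality gives the summable bound
$$\mathbb P\Big(\Big|S_n^\circ-\sum_{i\le n}m_i\Big|>\epsilon n\Big)\le2\exp\{-n\epsilon^2/(8b_n^2)\}.$$
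Hence $S_n^\circ/n\to W_1(P,Q)$ almost surely. This limit is positive if $P\ne Q$, while $\sqrt{V_n^\circ}\le b_n\sqrt n=o(n)$. ∎

**Proof of Proposition 3.2.** On the event $\{T_n^\circ\le z\}$,
$$n\Delta\le\sum_{i\le n}(\Delta-m_i)+\Big|\sum_{i\le n}(\xi_i^\circ-m_i)\Big|+z\sqrt{V_n^\circ},$$
and all three terms are nonnegative. For $i\ge2$, the loss $\Delta-m_i$ is at most twice the largest error among the $K$ empirical contrasts. Its expectation is therefore at most $2\sqrt{Kv/(i-1)}$. Also $\Delta-m_1=\Delta\le\sqrt v$. The three terms have expectations at most $(4\sqrt K+1)\sqrt{nv}$, $\sqrt{nv}$ and $z\sqrt{nv}$. Apply Markov's inequality. ∎

## B Proofs in Dimension at Least Two

Take the origin as base point and write $a=a_k$. The class $\mathcal F$ is convex, symmetric, and compact under locally uniform convergence. We use the same notation in $\mathbb R^p$ and $\mathbb R^k$.

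For a finite measure $\nu$ with a second moment, let $\omega_\nu$ be the difference of two independent Poisson processes with intensity $\nu$. For nonempty closed $\mathcal C\subseteq\mathcal F$, define
$$w(\nu;\mathcal C)=\mathbb E\sup_{f\in\mathcal C}\omega_\nu(f),\qquad w(\nu)=w(\nu;\mathcal F),\qquad\gamma(\nu;\mathcal C)=w(\nu)-w(\nu;\mathcal C).$$
Poissonization and spatial decomposition are standard in random matching (Barthe and Bordenave, 2013). Lemmas B.1 and B.2 are related to the agreement of matching constants under different boundary conditions (Huesmann and Wachtel, 2026). The use of the Efron–Stein inequality for transport costs follows del Barrio and Loubes (2019).

Superposition and Jensen's inequality give
$$w(\nu;\mathcal C)\le w(\nu+\nu';\mathcal C)\le w(\nu;\mathcal C)+w(\nu').\tag{7}$$
In particular, $|w(\nu;\mathcal C)-w(\nu';\mathcal C)|\le w(|\nu-\nu'|)$. Thinning with retention probability $1/(1+\delta)$ and Jensen's inequality give
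$$w((1+\delta)\nu)\le(1+\delta)w(\nu)\qquad(\delta>0).\tag{8}$$

For two samples from a probability law $\nu$, put $Z_n(\mathcal C)=\sup_{f\in\mathcal C}\sum_{j\le n}\{f(X_j)-f(Y_j)\}$. Then
$$|\mathbb EZ_n(\mathcal C)-w(n\nu;\mathcal C)|\le2\sqrt n\int|x|\,d\nu,\qquad\operatorname{Var}Z_n(\mathcal C)\le2n\,\mathbb E|X_1-Y_1|^2.\tag{9}$$
The first bound follows by adding or deleting points to reach Poisson sample sizes. The second is the Efron–Stein inequality.

We use one fact about matching. For $k\ge2$, $\mathbb EZ_n(\mathcal F)=O(a(n))$ uniformly over laws on $[0,1]^k$, and the uniform law attains this order (Ajtai et al., 1984; Bobkov and Ledoux, 2021). Let $\mathsf u$ be the uniform law on the closed unit ball of $\mathbb R^k$. By scaling, (7) and (9), there are constants $c_k,C_k>0$ such that every finite measure $\nu$ on that ball satisfies
$$\limsup_{t\to\infty}\frac{w(t\nu)}{a(t)}\le C_k\|\nu\|^{1-1/k},\qquad\liminf_{t\to\infty}\frac{w(t\mathsf u)}{a(t)}\ge c_k.\tag{10}$$
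Here $\|\nu\|$ is the total mass, and we used $a(st)/a(t)\to s^{1-1/k}$.

**Lemma B.1.** *Fix $r,\epsilon>0$ and $\nu$ with $\|\nu\|\le1$. For $\mathcal C_0=\{f\in\mathcal F:\sup_{|x|\le r}|f(x)|\le\epsilon\}$, we have $\gamma(n\nu;\mathcal C_0)=O(\sqrt n)$.*

*Proof.* Mass at the origin has no effect on $w$, so we may assume $\|\nu\|=1$. Cover $\mathcal F$ by finitely many closed sets $\mathcal C_l$ of diameter at most $2\epsilon$ in the supremum norm over $\{|x|\le r\}$. Since $Z_n(\mathcal F)=\max_lZ_n(\mathcal C_l)$, (9) gives an index $l=l(n)$ with $w(n\nu;\mathcal C_l)\ge w(n\nu)-O(\sqrt n)$.

The law of $\omega_{n\nu}$ is symmetric, so $w(n\nu;-\mathcal C_l)=w(n\nu;\mathcal C_l)$. For $f,f'\in\mathcal C_l$, the function $(f-f')/2$ belongs to $\mathcal C_0$. Hence $w(n\nu;\mathcal C_0)\ge w(n\nu;\mathcal C_l)$. ∎

Let $\mathbb B_r$ be the open ball of radius $r$ at the origin, and let $\pi_r$ be the restriction of $\pi$ to it.

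**Lemma B.2.** *For fixed $0<r'<r$,*
$$\gamma(n\pi;\mathcal C)\ge\gamma(n\pi_r;\mathcal C)-w(n(\pi_r-\pi_{r'}))-O(\sqrt n).$$

*Proof.* Take $\mathcal C_0$ with $\epsilon=(r-r')/2$, and let $f,f'\in\mathcal C_0$. For $|x|<r'$ and $|y|\ge r$, choose $z$ on the segment $[x,y]$ with $|z|=r$. Then
$$|f(x)-f'(y)|\le2\epsilon+|z-y|\le|x-y|.$$
So the function equal to $f$ on $\mathbb B_{r'}$ and to $f'$ outside $\mathbb B_r$ extends to a member of $\mathcal F$. By (7) and Lemma B.1,
$$w(n\pi)\ge w(n(\pi_{r'}+\pi-\pi_r))\ge w(n\pi_{r'})+w(n(\pi-\pi_r))-O(\sqrt n).$$
Also by (7),
$$w(n\pi_{r'})\ge w(n\pi_r)-w(n(\pi_r-\pi_{r'})),\qquad w(n\pi;\mathcal C)\le w(n\pi_r;\mathcal C)+w(n(\pi-\pi_r)).$$
Combining the three inequalities proves the lemma. ∎

**Lemma B.3 (The cost of a slope).** *For $v\in\mathbb R^k$ with $0<|v|\le1$, let*
$$\mathcal C_v=\Big\{f\in\mathcal F:\sup_{|x|\le1}|f(x)-v\cdot x|\le\frac{|v|}{2\sqrt k}\Big\}.$$
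*Then $\liminf_{t\to\infty}\gamma(t\mathsf u;\mathcal C_v)/a(t)>0$.*

*Proof.* Write $\mu=|v|$, $\omega=\omega_{t\mathsf u}$ and $\gamma=\gamma(t\mathsf u;\mathcal C_v)$. By orthogonal invariance, $\gamma$ depends on $v$ only through $\mu$.

*Step 1: a family of good critics.* Let $f_j^\pm$ be measurable maximizers of $\omega$ over $\mathcal C_{\pm\mu\mathbf e_j}$, where $\mathbf e_1,\dots,\mathbf e_k$ is the standard basis. For $\phi\in\mathcal F$, put
$$\bar f=\frac1{2k}\sum_j(f_j^++f_j^-),\qquad H=\Big(\frac{f_j^+-f_j^-}2\Big)_{j\le k},\qquad f_\phi=\bar f+\frac1k\,\phi\circ H.$$
Writing $\alpha_j^\pm=f_j^\pm(x)-f_j^\pm(y)$, we have
$$|f_\phi(x)-f_\phi(y)|\le\frac1k\sum_j\frac{|\alpha_j^++\alpha_j^-|+|\alpha_j^+-\alpha_j^-|}2=\frac1k\sum_j\max_\pm|\alpha_j^\pm|\le|x-y|.$$
Thus $f_\phi\in\mathcal F$. Since $f_\phi+f_{-\phi}=2\bar f$, every $\phi$ satisfies $\omega(f_\phi)\ge2\omega(\bar f)-\sup_{\mathcal F}\omega$. Because $\mathbb E\,\omega(\bar f)=w(t\mathsf u)-\gamma$, it follows that
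$$\mathbb E\inf_\phi\omega(f_\phi)\ge w(t\mathsf u)-2\gamma.\tag{11}$$

*Step 2: the image of $H$.* On the unit ball, $|H(x)-\mu x|\le\mu/2$. For $|y|\le\mu/2$, the map $x\mapsto x-(H(x)-y)/\mu$ therefore sends the closed unit ball into itself. Brouwer's theorem gives a point of that ball with $H(x)=y$.

The map $H$ is $\sqrt k$-Lipschitz, so it expands volume by at most $k^{k/2}$. Consequently $H_\#\mathsf u$ dominates $\beta$ times the uniform law on the ball of radius $\mu/2$, where $\beta=(\mu/(2\sqrt k))^k$.

*Step 3: adding points.* Let $\omega'=\omega_{\delta t\mathsf u}$ be independent of $\omega$. Given $\omega$, the variable $\omega'(\bar f)$ is centered, and $H_\#\omega'$ is a signed Poisson process with intensity $\delta tH_\#\mathsf u$. Maximizing $(\omega+\omega')(f_\phi)$ over $\phi$ and using (7), (11) and scaling, we get
$$w((1+\delta)t\mathsf u)\ge w(t\mathsf u)-2\gamma+\frac\mu{2k}\,w(\beta\delta t\mathsf u).$$
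By (8) and (10),
$$\liminf_{t\to\infty}\frac{2\gamma}{a(t)}\ge\frac{\mu c_k}{2k}(\beta\delta)^{1-1/k}-C_k\delta.$$
The right side is positive for small $\delta$. ∎

**Lemma B.4.** *Let $\pi\in\mathcal P_2$ be $k$-regular with $k\ge2$, and let $g\in\mathcal F$ be nonconstant on $\mathcal M$. Then $g$ has a closed neighborhood $\mathcal C$ such that*
$$\liminf_{n\to\infty}\{\mathbb EZ_n(\mathcal F)-\mathbb EZ_n(\mathcal C)\}/a(n)>0.$$

*Proof.* *Step 1: choice of a point.* Since $\mathcal M$ is connected, Rademacher's theorem shows that $g|_{\mathcal M}$ has a nonzero differential on a set of positive volume. By Lebesgue differentiation and $\mathrm{vol}_{\mathcal M}\ll\pi$, some point of this set admits $\theta>0$ such that $|\pi-\theta\,\mathrm{vol}_{\mathcal M}|$ gives mass $o(r^k)$ to its $r$-ball. Here we used that an embedded submanifold agrees with its closure near each of its points.

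Move the origin to this point and subtract from each function its value there. This changes neither $Z_n$ nor the topology of $\mathcal F$. Let $\Pi$ be the orthogonal projection onto the tangent space, identified with $\mathbb R^k$. On $\mathcal M$, we have $g(x)=v\cdot\Pi x+o(|x|)$ with $0<|v|\le1$.

*Step 2: rescaling.* Put $\varphi_r(x)=\Pi x/r$. There are $\eta_r\to0$ such that, for small $r$, points of $\mathcal M\cap\mathbb B_r$ satisfy $|x-y|\le(1+\eta_r)|\Pi x-\Pi y|$, and $\varphi_r(\mathcal M\cap\mathbb B_r)$ contains the ball of radius $1-\eta_r$. Let $s_r$ be $\theta r^k$ times the volume of the unit $k$-ball. Then $\nu_r=(\varphi_r)_\#\pi_r/s_r$ converges to $\mathsf u$ in total variation as $r\to0$.

Let $\mathcal C=\{f\in\mathcal F:\sup_{\mathbb B_r}|f-g|\le r^2\}$. For $f\in\mathcal C$, the function $f\circ\varphi_r^{-1}/((1+\eta_r)r)$ is one-Lipschitz on $\varphi_r(\mathcal M\cap\mathbb B_r)$. Its McShane extension is within $o(1)$ of $y\mapsto v\cdot y$ on the unit ball, uniformly in $f$. For small $r$ it therefore belongs to $\mathcal C_v$. Conversely, $r\,\phi\circ\varphi_r\in\mathcal F$ for each $\phi\in\mathcal F$ on $\mathbb R^k$. With $t=ns_r$, these two facts and (7) give
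$$\begin{aligned}r^{-1}\gamma(n\pi_r;\mathcal C)&\ge w(t\nu_r)-(1+\eta_r)w(t\nu_r;\mathcal C_v)\\&\ge\gamma(t\mathsf u;\mathcal C_v)-2w(t|\nu_r-\mathsf u|)-\eta_rw(t\nu_r).\end{aligned}$$
By Lemma B.3 and (10), we can fix $r$ so small that $\eta_r\le1$ and $\liminf_n\gamma(n\pi_r;\mathcal C)/a(n)>0$.

*Step 3: returning to $\pi$.* The same chart and (10) give
$$\limsup_n w(n(\pi_r-\pi_{r'}))/a(n)\le2rC_k\,\pi(\mathbb B_r\setminus\mathbb B_{r'})^{1-1/k},$$
which tends to zero as $r'\uparrow r$. Since $\sqrt n=o(a(n))$, Lemma B.2 and (9) finish the proof. ∎

**Lemma B.5.** *Suppose $P=Q=\pi\in\mathcal P_2$, $\sigma>0$ and $\mathbb E\operatorname{Var}_\pi f_i\to0$. Then $T_n\xrightarrow{d}N(0,1)$, both under this null and along every contiguous sequence of i.i.d. alternatives.*

*Proof.* Under the null, the $U_i$ are martingale differences, so
$$\mathbb E\Big(\sum_{i\le n}U_i\Big)^2=\sum_{i\le n}\mathbb EU_i^2=2\sum_{i\le n}\mathbb E\operatorname{Var}_\pi f_i=o(n).$$
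The $J_i$ are i.i.d. with variance $\sigma^2$. Using the triangle inequality in $\ell^2$ for the denominator, we obtain, in probability,
$$\frac1n\sum_{i\le n}J_i^2\to\sigma^2,\qquad\frac{\max_{i\le n}|J_i|}{\sqrt n}\to0,\qquad T_n-\frac{\sum_{i\le n}J_i}{(\sum_{i\le n}J_i^2)^{1/2}}\to0.$$
These convergences transfer to contiguous alternatives. Under any $P,Q$, the $J_i$ are independent and symmetric. Conditioning on their magnitudes and applying the Berry–Esseen bound proves the claim. ∎

**Proof of Theorem 3.3.** By dominated convergence, $f\mapsto\operatorname{Var}_\pi f$ is bounded and continuous on $\mathcal F$. For $\epsilon>0$, the set $\mathcal K=\{f:\operatorname{Var}_\pi f\ge\epsilon\}$ is thus compact, and its members are nonconstant on $\mathcal M$. If it is nonempty, cover it by finitely many neighborhoods from Lemma B.4. By (9) and Chebyshev's inequality, there is $c>0$ with
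$$\mathbb P\{Z_n(\mathcal F)-Z_n(\mathcal K)<c\,a(n)\}=O(n/a(n)^2)\to0.$$
If $f_i\in\mathcal K$, then $r_ie_i\ge Z_{r_i}(\mathcal F)-Z_{r_i}(\mathcal K)$. Hence $\mathbb P(f_i\in\mathcal K)\to0$ for every $\epsilon$, and so $\mathbb E\operatorname{Var}_\pi f_i\to0$. Since $\pi$ is not a point mass, $\sigma>0$. Equation (3) and Lemma B.5 give the remaining assertions. ∎

## C Proof for the Line

Let $I$ be the interval in Theorem 3.4 and $F$ the distribution function of $\pi$. On $I$, put
$$\Gamma(x,y)=2\{F(x\wedge y)-F(x)F(y)\}\ge0,\qquad\Gamma s(x)=\int_I\Gamma(x,y)s(y)\,dy.$$
Write $\langle s,b\rangle=\int_Isb$, $\mathcal E(s)=\langle s,\Gamma s\rangle$ and $\kappa=\mathcal E(1)=\mathbb E(X_1-Y_1)^2$. The moment assumption implies $\int_I\Gamma(x,x)^{1/2}dx<\infty$.

Let $B_t(x)$ be the centered continuous Gaussian field with covariance $(t\wedge t')\Gamma(x,y)$. Then $\mathbb E\|B_t\|_1=C\sqrt t$. Define
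$$s_t=\operatorname{sign}B_t,\qquad M_t=\int_I\int_0^ts_u(x)\,dB_u(x)\,dx,\qquad\Lambda_t=\int_0^t\mathcal E(s_u)\,du.$$
The process $M$ is a continuous martingale with quadratic variation $\Lambda_t\le\kappa t$. With an independent standard normal variable $N$, set
$$S=M_1+\sigma N,\qquad V=\Lambda_1+\sigma^2,\qquad T=S/\sqrt V.$$
Constants $C$ below depend only on $\pi$ and $\sigma$.

**Lemma C.1.** *Under the assumptions of Theorem 3.4, $(S_n/\sqrt n,V_n/n)\xrightarrow{d}(S,V)$.*

*Proof.* Put $\zeta_i(x)=\mathbf 1(X_i>x)-\mathbf 1(Y_i>x)$ and $H_r=\sum_{j\le r}\zeta_j$. The covariance of $\zeta_i$ is $\Gamma$, and $U_i=\langle f_i',\zeta_i\rangle$. Exact optimality means that $f_i'=\operatorname{sign}H_{r_i}$ almost everywhere on $\{H_{r_i}\ne0\}$. The martingale $V_n-A_n^2$ has uniformly integrable increments, so it is $o_{\mathbb P}(n)$. It therefore suffices to treat $A_n^2=n\sigma^2+\sum_{i\le n}\mathcal E(f_i')$ in place of $V_n$.

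Fix an integer $L$. For $\lfloor ln/L\rfloor<i\le\lfloor(l+1)n/L\rfloor$, replace $f_i'$ by $\operatorname{sign}H_{\lfloor ln/L\rfloor}$. For functions bounded by one, both $\mathcal E(s-s')$ and $|\mathcal E(s)-\mathcal E(s')|$ are at most $2\langle|s-s'|,\Gamma1\rangle$. Apply the central limit theorem at each $x$, followed by dominated convergence. The mean squared change in $S_n/\sqrt n$ and the mean absolute change in $A_n^2/n$ then have upper limits at most
$$2\int_0^1\mathbb E\langle|s_t-s_{\lfloor Lt\rfloor/L}|,\Gamma1\rangle\,dt.$$
This tends to zero as $L\to\infty$. It also bounds the corresponding discretization errors in $(S,V)$.

For fixed $L$, the normalized block sums of $\zeta_i$ converge in law in $L^1(I)$ to the increments of $B$. This is the central limit theorem for the empirical process in $L^1$, valid when $\int\sqrt{F(1-F)}<\infty$ (del Barrio et al., 1999). The convergence holds jointly with $n^{-1/2}\sum J_i\to\sigma N$, and the limits are independent because $J_i$ and $\zeta_i$ are uncorrelated.

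The map $(b,b')\mapsto(\langle\operatorname{sign}b,b'\rangle,\mathcal E(\operatorname{sign}b))$ is continuous on $L^1\times L^1$ wherever $b\ne0$ almost everywhere. The first block has integrand zero. Apply the continuous mapping theorem to the other blocks, and let $L\to\infty$. ∎

Let $\mathbb P^\pm$ have density $\exp(\pm M_t-\Lambda_t/2)$ on the history up to each finite time $t$. By Girsanov's theorem, under $\mathbb P^\pm$,
$$B_t=\widetilde B_t\pm\Gamma y_t,\qquad y_t=\int_0^ts_u\,du,$$
where $\widetilde B$ has the original law of $B$. Moreover, $\widetilde M=M\mp\Lambda$ is a martingale with quadratic variation $\Lambda$.

**Lemma C.2.** $\liminf_{t\to\infty}\mathbb E^+\Lambda_t/t>0$.

*Proof.* Fix $R\ge1$ and let $G=\{\|B_1-R\,\Gamma1\|_1\le1\}$. The function $\Gamma1$ lies in the Cameron–Martin space of $B_1$, so $G$ has positive probability under $\mathbb P$ and under $\mathbb P^+$. For $t\ge1$, put
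$$\ell_t=R+t-1,\qquad\alpha_t=R\kappa+\Lambda_t-\Lambda_1,\qquad q_t=\mathcal E(s_t).$$
The triangle and Cauchy–Schwarz inequalities give $\mathcal E(R+y_t-y_1)\le\ell_t\alpha_t$. On $G$, therefore,
$$\|B_t\|_1=\langle s_t,B_t\rangle\le\sqrt{q_t\ell_t\alpha_t}+1+\|\widetilde B_t-\widetilde B_1\|_1.$$
Tanaka's formula, integrated over $x$, gives on $G$ the lower bound
$$\|B_t\|_1\ge\|B_1\|_1+M_t-M_1\ge\alpha_t-1+\widetilde M_t-\widetilde M_1.$$

Put $\epsilon_t=2+\|\widetilde B_t-\widetilde B_1\|_1+|\widetilde M_t-\widetilde M_1|$. The two bounds and $\sqrt{xy}\le(x+y)/2$ yield $\alpha_t\le q_t\ell_t+2\epsilon_t$. Hence, for almost every $t$,
$$(\alpha_t/\ell_t)'=(q_t\ell_t-\alpha_t)/\ell_t^2\ge-2\epsilon_t/\ell_t^2.$$
Since $\mathbb E^+(\epsilon_t\mid G)\le C\sqrt{\ell_t}$ and $\alpha_1/\ell_1=\kappa$, integration gives $\mathbb E^+(\alpha_t/\ell_t\mid G)\ge\kappa-4C/\sqrt R$. Choose $R$ so that this is at least $\kappa/2$. Then $\liminf_t\mathbb E^+\Lambda_t/t\ge\mathbb P^+(G)\kappa/2$. ∎

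**Lemma C.3.** $\lim_{t\to\infty}\mathbb E^-\Lambda_t/t=0$.

*Proof.* *Step 1: the energy of the drift.* Under $\mathbb P^-$,
$$\frac d{dt}\mathcal E(y_t)=2\langle s_t,\Gamma y_t\rangle=2\langle s_t,\widetilde B_t\rangle-2\|B_t\|_1\le2\|\widetilde B_t\|_1.$$
Hence $\mathbb E^-\mathcal E(y_t)\le Ct^{3/2}$. We can write $\Gamma y_t=h\circ F$, where
$$h'(u)=2\int_I\{\mathbf 1(u<F(x))-F(x)\}y_t(x)\,dx,\qquad\int_0^1h'(u)^2\,du=2\mathcal E(y_t).$$

*Step 2: the field is rarely near zero.* For $t>1$, divide $I$ into $m=\lceil t^{3/4}\rceil$ intervals $I_j$ of $\pi$-mass $1/m$. Let $o_j$ be the oscillation of $\Gamma y_t$ on $I_j$. By Cauchy–Schwarz,
$$\frac1m\sum_j\mathbb E^-o_j^2\le\frac{2\,\mathbb E^-\mathcal E(y_t)}{m^2}\le C.$$
Put $p_j=m\,\pi\{x\in I_j:|B_t(x)|<1\}$. For any $L>0$,
$$p_j^2\le\mathbf 1(o_j>L)+m^2\iint_{I_j^2}\mathbf 1\{|\widetilde B_t(x)-\widetilde B_t(x')|\le L+2\}\,d\pi(x)\,d\pi(x').$$
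The Gaussian difference inside the integral has variance at least $t|F(x)-F(x')|$. Bounding its density and averaging over $j$ gives
$$\mathbb E^-\big[\pi\{|B_t|<1\}^2\big]\le\frac1m\sum_j\mathbb E^-p_j^2\le\frac C{L^2}+C(L+2)\sqrt{m/t}.$$
For $L=t^{1/16}$, this tends to zero. The measure $\nu(dx)=\{\Gamma1(x)+\Gamma(x,x)/2\}\,dx$ on $I$ is finite and absolutely continuous with respect to $\pi$. It follows that $\mathbb E^-\nu\{|B_t|<1\}\to0$.

*Step 3: Itô's formula.* Let $\phi(0)=0$ and $\phi'(b)=(-1)\vee(b\wedge1)$, so that $\phi\ge0$. For each $x$,
$$0\le\mathbb E^-\phi(B_t(x))=\mathbb E^-\int_0^t\Big[-\phi'(B_u(x))\,\Gamma s_u(x)+\tfrac12\Gamma(x,x)\mathbf 1(|B_u(x)|<1)\Big]du.$$
Integrate over $x$, using $|\phi'(B_u)-s_u|\le\mathbf 1(|B_u|<1)$ and $|\Gamma s_u|\le\Gamma1$. This gives
$$\mathbb E^-\Lambda_t\le\int_0^t\mathbb E^-\nu\{|B_u|<1\}\,du=o(t).\qquad∎$$

**Proof of Theorem 3.4.** Lemma C.1 gives $T_n\xrightarrow{d}T$. To prove asymmetry, we mix exponential tilts, as in the method of mixtures for self-normalized processes (de la Peña et al., 2004). The scale-invariant mixing measure $d\lambda/\lambda$ makes the result depend on the law of $T$ alone.

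*Step 1: the tilted laws.* For $\lambda\in\mathbb R$, let $\mathbb P_\lambda$ have density $\exp(\lambda S-\lambda^2V/2)$. For $\lambda>0$, Brownian scaling shows that $\Lambda_1$ under $\mathbb P_{\pm\lambda}$ has the law of $\Lambda_{\lambda^2}/\lambda^2$ under $\mathbb P^\pm$. Since $\sigma^2\le V\le\sigma^2+\kappa$, Lemmas C.2 and C.3 imply
$$\liminf_{\lambda\to\infty}\mathbb E_\lambda(\sqrt V-\sigma)>0,\qquad\lim_{\lambda\to\infty}\mathbb E_{-\lambda}(\sqrt V-\sigma)=0.\tag{12}$$
Girsanov's theorem also gives $\mathbb E_\lambda(S-\lambda V)^2=\mathbb E_\lambda V$. Hence
$$\mathbb E_\lambda(T-\lambda\sqrt V)^2\le C\qquad\text{for all }\lambda.\tag{13}$$

*Step 2: a consequence of symmetry.* For $z>0$, put $\chi_z(x)=(1-|x|/z)_+$ and
$$g_z(\lambda)=\mathbb E_\lambda\chi_z(T)-\mathbb E_{-\lambda}\chi_z(T)=\mathbb E\{2\chi_z(T)\sinh(\lambda S)e^{-\lambda^2V/2}\}.$$
The substitution $u=\lambda\sqrt V$ gives
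$$\mathcal I(z):=\int_0^\infty g_z(\lambda)\frac{d\lambda}\lambda=\mathbb E\Big\{\chi_z(T)\int_0^\infty2\sinh(uT)e^{-u^2/2}\frac{du}u\Big\}.$$
Fubini's theorem applies because $|T|\le z$ wherever $\chi_z(T)\ne0$. The expression in braces is a bounded odd function of $T$. If $T$ were symmetric, $\mathcal I(z)$ would vanish for every $z$.

*Step 3: evaluation for large $z$.* We split the integral into three ranges.

For $\lambda\le1$, we may replace $\chi_z$ by $\chi_z-1$ in $g_z$, since both tilts are probability measures. The variable $S$ has all exponential moments, so $|g_z(\lambda)|\le2z^{-1}\mathbb E\{|T|\sinh(\lambda|S|)\}\le C\lambda/z$.

For $\lambda\ge2z/\sigma$, (13) and Chebyshev's inequality give $|g_z(\lambda)|\le C/\lambda^2$.

In the remaining range, (13) gives $\mathbb E_{\pm\lambda}\chi_z(T)=\mathbb E_{\pm\lambda}(1-\lambda\sqrt V/z)_++O(1/z)$.

Substituting $\lambda=zu$, we obtain
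$$\mathcal I(z)=\int_{1/z}^{2/\sigma}\{\psi_u(-zu)-\psi_u(zu)\}\,du+O\Big(\frac{\log z}z\Big),$$
where
$$\psi_u(\lambda)=u^{-1}\,\mathbb E_\lambda\{(1-u\sigma)_+-(1-u\sqrt V)_+\}.$$
We have $0\le\psi_u(\lambda)\le\mathbb E_\lambda(\sqrt V-\sigma)$, with equality on the right when $u\le(\sigma^2+\kappa)^{-1/2}$. By (12) and bounded convergence, the integral of $\psi_u(-zu)$ tends to zero. By (12) and Fatou's lemma, the integral of $\psi_u(zu)$ has a positive lower limit. Hence $\limsup_{z\to\infty}\mathcal I(z)<0$, and $T$ is not symmetric. ∎
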